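\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setenumerate{label=\textup{(\roman*)}}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclarePairedDelimiterX\dual[2]{\langle}{\rangle}{#1,#2}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand\R{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\dist{\operatorname{dist}}
\newcommand\diag{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Optimal Baillon--Haddad inequalities for monotone operators
on open subsets of Banach spaces}
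\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classes of monotone operators that are defined by a closed and
homogeneous condition on the duality pairings of finitely many points of the
graph. For each such class, we show that the best cocoercivity constant implied
by $L$-Lipschitz continuity is $\cos^2\theta/L$, where $\theta$ is the largest
angle of a planar rotation in the class. This holds on every open and convex
subset of every Banach space of dimension at least two, and it gives
$\cos^2(\pi/n)/L$ for $n$-cyclically monotone operators. We also find the sharp
inequality under strong monotonicity, and we show that the usual inequality for
smooth, strongly convex functions characterizes Hilbert norms.
\end{abstract}

\noindent\textbf{Keywords:}
Baillon--Haddad theorem, cocoercivity, cyclic monotonicity, strong monotonicity

\noindent\textbf{MSC:} 47H05, 26B25, 46C15, 47N10

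\section{Introduction}
\label{sec:intro}
By the theorem of \cite[Corollaire~10]{BH}, an $L$-Lipschitz derivative of a
convex function on a Banach space is $\frac1L$-cocoercive. For open and convex
subsets of Hilbert spaces, this was proved in \cite[Theorem~3.3]{BC09} for
$C^2$ functions and in \cite[Theorem~3.1]{PV} in general. An elementary proof
was given in \cite[Theorem~2.5]{WW}. For arbitrary monotone operators the
statement is false, as the planar rotation by $\pi/2$ shows. Between these two
extremes lie the $n$-cyclically monotone and the angle-bounded operators. They
are the subject of \cite{BH}, where the theorem is deduced from a result on
$n$-cyclically monotone operators; for this attribution we rely on
\cite[Section~1]{BC09}. Cocoercivity of affine and of differentiable maps is
studied in \cite{ZM}.

In Section~\ref{sec:main}, we prove that planar rotations are the only
obstruction. We allow any closed and homogeneous condition on the pairings of
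finitely many points of the graph, and we compute the optimal constant in the
resulting Baillon--Haddad theorem, see Theorem~\ref{thm:main}. The condition
need not be convex, the operator need not have a potential, and its domain is
an open and convex subset of a Banach space. The case of angle zero contains
\cite[Theorem~2.5]{WW} and the Banach space version asked for in
\cite[Remark~3.2]{WW}. Our concern is what lies beyond this case.

In Section~\ref{sec:strong}, we strengthen the conclusion for strongly monotone
operators. For gradients on Hilbert spaces, the appropriate inequality is that
of \cite[Theorem~2.1.12]{Nesterov}. We show that it fails for every equivalent
norm which is not a Hilbert norm, and we determine its sharp replacement in
Banach spaces. To our knowledge, these two results are new even for convex
functions defined on the whole space.

\section{The Baillon--Haddad theorem for monotone operators}
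\label{sec:main}
Throughout, $X$ is a real Banach space with $\dim X \ge 2$, and $O \subset X$
is nonempty, open and convex. An operator $T \colon O \to X^\star$ is
$c$-cocoercive if
\[
	\dual{T(y)-T(x)}{y-x} \ge c \norm{T(y)-T(x)}^2
	\qquad\forall x,y \in O,
\]
and monotone if this holds with $c = 0$. On $\R^2$, we write $v \cdot w$ and
$\abs{v}$ for the Euclidean inner product and norm, $J$ for the rotation by
$\pi/2$, and $R_\varphi := \cos\varphi\, I + \sin\varphi\, J$.

Let $K \subset \R^{m\times m}$ be a closed cone, not necessarily convex. We
call $T$ \emph{$K$-monotone} if it is monotone and
\begin{equation}
	\label{eq:K}
	\bigl(\dual{T(x_i)-T(x_0)}{x_j-x_0}\bigr)_{i,j=1}^m \in K
	\qquad\forall x_0,\dots,x_m \in O.
\end{equation}
The cone $K$ is \emph{admissible} if at least one rotation $R_\varphi$ with
$\varphi \in [0,\pi/2]$ is $K$-monotone on $\R^2$. Since $K$ is closed, we can
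then define
\[
	\theta(K) := \max\{\varphi \in [0,\pi/2] \mid
	R_\varphi \text{ is $K$-monotone}\}.
\]
Several choices of $K$ are discussed in Example~\ref{ex:cones}.

We will pass from \eqref{eq:K} to an infinitesimal condition. Every
$A \in \R^{2\times2}$ has a unique representation $A = S + qJ$ with $S$
symmetric and $q \in \R$. For $\theta \in [0,\pi/2)$, we set
\[
	\Sigma_\theta := \bigl\{S+qJ \bigm| S \text{ is positive semidefinite, }
	\abs{q} \le \tan\theta\,\sqrt{\det S}\bigr\}.
\]
This is a closed and convex cone, because $\sqrt{\det}$ is concave on the
positive semidefinite $2\times2$ matrices. The identity
$B^\top J B = (\det B) J$ shows $B^\top\Sigma_\theta B \subset \Sigma_\theta$
for all $B \in \R^{2\times2}$. If $S$ is positive definite, it also gives
\begin{equation}
	\label{eq:normal_form}
	A = S^{1/2}(I+\tau J)S^{1/2}
	\qquad\text{with } \tau := q/\sqrt{\det S}.
\end{equation}
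A \emph{planar section} of $T$ is a map
\begin{equation}
	\label{eq:section}
	F \colon U \to \R^2,\qquad F(z) := P^\star T(x+Pz),\qquad
	U := \{z \in \R^2 \mid x+Pz \in O\},
\end{equation}
where $x \in O$ and $P \colon \R^2 \to X$ is linear. We call $T$
\emph{$\theta$-sectorial} if it is monotone and $F'(z) \in \Sigma_\theta$
whenever a planar section $F$ is differentiable at a point $z$. This definition
requires no regularity of $T$ and does not involve the norm of $X$.

\begin{lemma}
	\label{lem:rotations}
	Let $K$ be admissible with $\theta(K) < \pi/2$. Then every $K$-monotone
	operator $T \colon O \to X^\star$ is $\theta(K)$-sectorial.
\end{lemma}
\begin{proof}
	Let $\mathcal A$ be the set of matrices which are $K$-monotone as operators
	on $\R^2$. It is a closed cone. Since $B^\top ABv \cdot w = ABv \cdot Bw$,
	it is invariant under $A \mapsto B^\top AB$ for every $B \in \R^{2\times2}$.

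	Suppose that the section \eqref{eq:section} has the derivative $A = S+qJ$
	at $z$. Given $z_0,\dots,z_m \in \R^2$, we insert $x_i = x+P(z+tz_i)$ into
	\eqref{eq:K}, divide by $t^2$ and let $t \searrow 0$. This gives
	$(A(z_i-z_0)\cdot(z_j-z_0))_{i,j} \in K$. In the same way, the monotonicity
	of $T$ shows that $S$ is positive semidefinite. Hence, $A \in \mathcal A$.

	If $q = 0$, then $A \in \Sigma_{\theta(K)}$. Otherwise, an orthogonal $B$
	reduces us to $S = \diag(s_1,s_2)$ with $s_1 \ge s_2 \ge 0$ and $q > 0$.
	If $s_2 = 0$, then $B = \diag(\varepsilon,1/\varepsilon)$ and
	$\varepsilon \searrow 0$ yield $qJ \in \mathcal A$, which contradicts
	$\theta(K) < \pi/2$. Therefore $S$ is positive definite, and
	\eqref{eq:normal_form} gives $I+\tau J \in \mathcal A$. This matrix is a
	positive multiple of $R_{\arctan\tau}$. Thus $\tau \le \tan\theta(K)$,
	i.e., $A \in \Sigma_{\theta(K)}$.
\end{proof}

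The cone $\Sigma_\theta$ is described by a Cauchy--Schwarz inequality.
Estimates of this type are familiar from the theory of sector matrices, see,
e.g., \cite{Lin}.
\begin{lemma}
	\label{lem:CS}
	Let $A = S+qJ$ with $S$ positive semidefinite, and let
	$\theta \in [0,\pi/2)$. Then $A \in \Sigma_\theta$ if and only if
	\begin{equation}
		\label{eq:CS}
		\cos^2\theta\,(Av\cdot w)^2 \le (Av\cdot v)(Aw\cdot w)
		\qquad\forall v,w \in \R^2.
	\end{equation}
\end{lemma}
\begin{proof}
	If $S$ is positive definite, then \eqref{eq:normal_form} shows that
	\eqref{eq:CS} holds if and only if the spectral norm $\sqrt{1+\tau^2}$ of
	$I+\tau J$ is at most $1/\cos\theta$. This means $\abs\tau \le \tan\theta$.
	If $S$ is singular, then $A \in \Sigma_\theta$ means $q = 0$, and this
	implies \eqref{eq:CS} by the usual Cauchy--Schwarz inequality. Conversely,
	\eqref{eq:CS} with $0 \ne v \in \ker S$ and $w = Jv$ gives $q = 0$.
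\end{proof}

Since we want to assume only a one-sided Lipschitz estimate, we have to check
that planar sections can be recovered from their pointwise derivatives. We use
Mignot's theorem: a maximal monotone operator on $\R^d$ is single-valued and
differentiable at almost every point of the interior of its domain, see
\cite{Mignot} or \cite[Theorem~12.65]{RW}.
\begin{lemma}
	\label{lem:regularity}
	Let $U \subset \R^2$ be open, let $C \ge 0$, and let $F \colon U \to \R^2$
	satisfy
	\begin{equation}
		\label{eq:planar_bounds}
		0 \le (F(w)-F(z))\cdot(w-z) \le C\abs{w-z}^2 \qquad\forall z,w \in U.
	\end{equation}
	Then $F$ is continuous and belongs to $H^1_{\mathrm{loc}}(U;\R^2)$.
	Almost everywhere, $F$ is differentiable and $F'$ agrees with the weak
	derivative.
\end{lemma}
\begin{proof}
	To prove continuity at $z$, we may assume $z = 0$ and $F(0) = 0$. Let
	$t > 0$ be small and let $M_t$ be the maximum of $\abs{F(te)}$ over
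	$e \in \{\pm e_1,\pm e_2\}$. For these $e$ and $w \in U$, we use the lower
	bound in \eqref{eq:planar_bounds} for the points $w, te$ and the upper bound
	for $0, te$. This gives
	\[
		F(w)\cdot te \le F(te)\cdot te + (F(w)-F(te))\cdot w
		\le Ct^2 + (\abs{F(w)}+M_t)\abs w.
	\]
	Maximizing over $e$, we obtain
	$(t/\sqrt2-\abs w)\abs{F(w)} \le Ct^2+M_t\abs w$. Therefore
	$\limsup_{w\to0}\abs{F(w)} \le \sqrt2\,Ct$, and $t \searrow 0$ proves
	continuity.

	The standard mollifications $F_\varepsilon$ satisfy
	\eqref{eq:planar_bounds} on their domains. Hence, the symmetric part of
	$F_\varepsilon'$ has its eigenvalues in $[0,C]$. For fixed
	$\chi \in C_c^\infty(U)$, it follows that the symmetric part of
	$(\chi F_\varepsilon)'$ stays bounded in $L^2$ as $\varepsilon \searrow 0$.
	Korn's first inequality, with the Frobenius norm, reads
	\[
		\int_{\R^2}\abs{G'}^2\dd z
		\le 2\int_{\R^2}\abs[\big]{\tfrac12\bigl(G'+(G')^\top\bigr)}^2\dd z
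		\qquad\forall G \in C_c^\infty(\R^2;\R^2).
	\]
	Thus $\chi F_\varepsilon$ is bounded in $H^1$, and its uniform limit
	$\chi F$ lies in $H^1$.

	Mignot's theorem, applied to a maximal monotone extension of $F$, gives
	differentiability almost everywhere. The difference quotients of $F$
	converge in $L^2_{\mathrm{loc}}$ to the weak partial derivatives, so both
	derivatives agree almost everywhere.
\end{proof}

The last lemma is a mean value theorem which keeps track of all constants.
For $0 \le \mu \le L$, we consider the condition
\begin{equation}
	\label{eq:two_sided}
	\mu\norm{y-x}^2 \le \dual{T(y)-T(x)}{y-x} \le L\norm{y-x}^2
	\qquad\forall x,y \in O.
\end{equation}
\begin{lemma}
	\label{lem:mean_value}
	Let $T \colon O \to X^\star$ be $\theta$-sectorial and satisfy
	\eqref{eq:two_sided}. Let $x,y \in O$, and let $P \colon \R^2 \to X$ be
	linear with $Pe_1 = y-x$. Then there is $A \in \Sigma_\theta$ with
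	$Ae_1 = P^\star(T(y)-T(x))$ and
	\begin{equation}
		\label{eq:matrix_bounds}
		\mu\norm{Pv}^2 \le Av\cdot v \le L\norm{Pv}^2 \qquad\forall v \in \R^2.
	\end{equation}
\end{lemma}
\begin{proof}
	The set $\mathcal M$ of all $A \in \Sigma_\theta$ with
	\eqref{eq:matrix_bounds} is closed and convex. It is also bounded, since
	\eqref{eq:matrix_bounds} controls $S$ and
	$\abs q \le \tan\theta\sqrt{\det S}$. Lemma~\ref{lem:regularity} applies to
	the section $F$ from \eqref{eq:section}. By sectoriality and by
	differentiating \eqref{eq:two_sided}, we have $F'(z) \in \mathcal M$ for
	almost all $z \in U$.

	As $O$ is open and convex, $U$ contains $[0,1]\times[0,\delta]$ for small
	$\delta > 0$. The mean value $A_\delta$ of $F'$ over this rectangle belongs
	to $\mathcal M$, and
	\[
		A_\delta e_1
		= \frac1\delta\int_0^\delta\!\!\int_0^1 \partial_1F(t,s)\dd t\dd s
		= \frac1\delta\int_0^\delta F(1,s)-F(0,s)\dd s.
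	\]
	Indeed, the second equality holds for the mollifications of $F$, and these
	converge uniformly and in $H^1$ on the rectangle. For $\delta \searrow 0$,
	the right-hand side tends to $F(e_1)-F(0) = P^\star(T(y)-T(x))$. Every
	accumulation point of $A_\delta$ has the required properties.
\end{proof}

With these preparations, the proof of our main theorem is short.
\begin{theorem}[Baillon--Haddad theorem with optimal constant]
	\label{thm:main}
	Let $O$ be a nonempty, open and convex subset of a Banach space $X$ with
	$\dim X \ge 2$, and let $L > 0$.
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item
			Let $\theta \in [0,\pi/2)$. Suppose that $T \colon O \to X^\star$ is
			$K$-monotone for an admissible cone with $\theta(K) = \theta$ or,
			more generally, that $T$ is $\theta$-sectorial. Then each of the
			following assertions implies the next one.
			\begin{enumerate}[label=\textup{(\roman*)}]
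				\item $T$ is $L$-Lipschitz.
				\item $\dual{T(y)-T(x)}{y-x} \le L\norm{y-x}^2$ for all
					$x,y \in O$.
				\item $T$ is $\frac{\cos^2\theta}{L}$-cocoercive.
			\end{enumerate}
			Moreover, \textup{(ii)} implies that $T$ is
			$\frac{L}{\cos\theta}$-Lipschitz. For $\theta = 0$, the three
			assertions are equivalent.
		\item
			For every admissible cone $K$ and every $c > \cos^2\theta(K)$, there
			is a linear, $K$-monotone and $L$-Lipschitz operator which is not
			$\frac cL$-cocoercive on $O$.
	\end{enumerate}
	In particular, Lipschitz continuity implies cocoercivity for all
	$K$-monotone operators if and only if $J$ is not $K$-monotone.
\end{theorem}
\begin{proof}
	(a): By Lemma~\ref{lem:rotations}, $T$ is $\theta$-sectorial. The
	implication ``(i)$\Rightarrow$(ii)'' is clear. Assume (ii), and let
	$x,y \in O$ and $h \in X$ with $\norm h = 1$. We apply
	Lemma~\ref{lem:mean_value} with $\mu = 0$, $Pe_1 = y-x$ and $Pe_2 = h$.
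	Together with Lemma~\ref{lem:CS}, this gives
	\begin{align*}
		\cos^2\theta\,\dual{T(y)-T(x)}{h}^2
		= \cos^2\theta\,(Ae_1\cdot e_2)^2
		&\le (Ae_1\cdot e_1)(Ae_2\cdot e_2)\\
		&\le L\dual{T(y)-T(x)}{y-x}.
	\end{align*}
	The supremum over $h$ yields (iii). Combining (ii) and (iii), we get the
	Lipschitz constant $L/\cos\theta$. For $\theta = 0$, the implication
	``(iii)$\Rightarrow$(i)'' follows from the definition of the dual norm.

	(b): We set $\theta := \theta(K)$ and fix linearly independent
	$\xi,\eta \in X^\star$ of norm one. For $\varepsilon > 0$, the map
	$Vv := (\xi(v),\varepsilon\eta(v))$ from $X$ to $\R^2$ is surjective. The
	operator $T_\varepsilon := V^\star R_\theta V$ is $K$-monotone, since
	$\dual{T_\varepsilon v}{w} = R_\theta Vv\cdot Vw$. Expanding this product
	gives $\norm{T_\varepsilon} \le \cos\theta+2\varepsilon+\varepsilon^2$. We
	choose $d \in X$ with $Vd = R_{-\theta}e_1$. Then $T_\varepsilon d = \xi$
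	and $\xi(d) = \cos\theta$. Hence,
	$T := LT_\varepsilon/\norm{T_\varepsilon}$ satisfies
	\[
		\frac{\dual{Td}{d}}{\norm{Td}^2}
		= \frac{\norm{T_\varepsilon}\cos\theta}{L}
		\le \frac{(\cos\theta+2\varepsilon+\varepsilon^2)\cos\theta}{L}
		< \frac cL
	\]
	for small $\varepsilon$. It remains to choose two distinct points of $O$
	whose difference is a multiple of $d$. For $\theta = \pi/2$ the quotient
	vanishes, which proves the last claim as well.
\end{proof}

The use of derivatives goes back to \cite{Dunn} and \cite[Section~3]{BC09}, and
a reduction to finite dimensions was used for gradients on Hilbert spaces in
\cite{PV}. In the proof above, Lemma~\ref{lem:rotations} replaces
\eqref{eq:K} by a convex constraint on the derivative. This is why averaging is
possible even if $K$ is not convex.

\begin{example}
	\label{ex:cones}
	None of the following inequalities changes under translations of $X$ or
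	$X^\star$, so each is a linear inequality for the matrix in \eqref{eq:K}.
	We assume that $T$ is monotone and satisfies \textup{(ii)} of
	Theorem~\ref{thm:main}.
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item
			Let $n \ge 3$ and let $T$ be $n$-cyclically monotone, i.e.,
			\[
				\sum_{j=0}^{n-1}\dual{T(x_j)}{x_j-x_{j+1}} \ge 0
				\qquad\forall x_0,\dots,x_{n-1} \in O,\ x_n := x_0.
			\]
			For $T = R_\varphi$ on $\R^2 = \mathbb C$ and
			$x_j = \sum_{k=0}^{n-1}c_k\mathrm e^{2\pi\mathrm ijk/n}$, the sum
			equals
			\[
				2n\sum_{k=0}^{n-1}\abs{c_k}^2\sin\Bigl(\frac{\pi k}n\Bigr)
				\sin\Bigl(\frac{\pi k}n-\varphi\Bigr).
			\]
			Thus $\theta(K) = \pi/n$, as is known from the linear theory of
			\cite{Asplund} and \cite{Shiu}. Consequently, $T$ is
			$\frac{\cos^2(\pi/n)}L$-cocoercive, and this constant is optimal.
		\item
			Let $\sigma \ge 1/4$ and let $T$ be $\sigma$-angle-bounded, i.e.,
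			\[
				\dual{T(x)-T(z)}{z-y} \le \sigma\dual{T(x)-T(y)}{x-y}
				\qquad\forall x,y,z \in O.
			\]
			For $T = R_\varphi$ and $x \ne y$, the supremum of the left-hand
			side over $z$ is $\abs{x-y}^2/(4\cos\varphi) \in (0,\infty]$. Hence
			$\cos^2\theta(K) = 1/(4\sigma)$, and the optimal cocoercivity
			constant is $1/(4\sigma L)$.
		\item
			Let $N \ge 3$. Suppose only that among any $N$ points of $O$ there
			are three on which $T$ is $3$-cyclically monotone. Here, $K$ is a
			finite union of polyhedral cones. For $T = R_\varphi$ and a triangle
			with area $\Delta$ and angles $\alpha_1,\alpha_2,\alpha_3$, the two
			cyclic sums are
			$2\Delta(\cos\varphi\sum_i\cot\alpha_i \pm \sin\varphi)$. Any three
			vertices of a regular $N$-gon form angles of at least $\pi/N$. This
			gives $\tan\theta(K) \le 3\cot(\pi/N) \le N$, so $T$ is
			$\frac1{(1+N^2)L}$-cocoercive.
	\end{enumerate}
\end{example}

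The G\^ateaux derivative of a convex function $f \colon O \to \R$ is
$n$-cyclically monotone for every $n$. Since
$\bigcap_{n\ge3}\Sigma_{\pi/n} = \Sigma_0$, it is $0$-sectorial. In a Hilbert
space, (ii) for $T = f'$ says that $\frac L2\norm\cdot^2-f$ is convex. Together
with the differentiability criterion \cite[Lemma~2.4]{WW}, we therefore recover
\cite[Theorem~2.5]{WW}.

For finite $n$, inserting equidistant points into a cycle does not give the
optimal constant in general, even if $O = X$. For $n = 2k$, the cycle
$x$, $y+(k-1)h,\dots,y+h$, $y$, $x-(k-1)h,\dots,x-h$ and (ii) lead to
\[
	0 \le \dual{T(y)-T(x)}{y-x+2(k-1)h} + k(k-1)L\norm h^2.
\]
Minimizing over $h$ yields the constant $(1-2/n)/L$, whereas
$\cos^2(\pi/n) \ge 1-\pi^2/n^2$.

\section{Strongly monotone operators and the role of the norm}
\label{sec:strong}
We now ask how cocoercivity improves if \eqref{eq:two_sided} holds with
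$\mu > 0$. In contrast to Theorem~\ref{thm:main}, the answer depends on the
geometry of $X$. For distinct $x,y \in O$, we abbreviate
\[
	a := \frac{\dual{T(y)-T(x)}{y-x}}{\norm{y-x}^2} \in [\mu,L],
	\qquad
	r := \frac{\norm{T(y)-T(x)}}{\norm{y-x}} \ge a.
\]
In this notation, Theorem~\ref{thm:main} states that
$r\cos\theta \le \sqrt{aL}$.

\begin{theorem}
	\label{thm:strong}
	Let $T \colon O \to X^\star$ be $\theta$-sectorial and satisfy
	\eqref{eq:two_sided} with $0 < \mu \le L$. Then, for all distinct
	$x,y \in O$,
	\begin{equation}
		\label{eq:strong}
		r\cos\theta \le \sqrt{aL}\,\cos\bigl(\max\{\omega-\theta,0\}\bigr),
		\qquad
		\omega := \arccos\sqrt{\frac\mu L}-\arccos\sqrt{\frac\mu a}.
	\end{equation}
	For all $\theta \in [0,\pi/2)$ and $0 < \mu \le a \le L$, equality is
	attained by a positive multiple of $R_\theta$ and a suitable norm on $\R^2$.
\end{theorem}
\begin{proof}
	We set $d := y-x$ and $\alpha := \arccos\sqrt{\mu/a}$. Let $h \in X$ with
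	$\norm h = 1$. We choose an injective $P \colon \R^2 \to X$ with $Pe_1 = d$
	whose range contains $h$, and we take $A = S+qJ$ from
	Lemma~\ref{lem:mean_value}. Then $S$ is positive definite, and
	\eqref{eq:normal_form} holds with $\abs\tau \le \tan\theta$. By
	\eqref{eq:matrix_bounds}, the norm $p(v) := \norm{PS^{-1/2}v}$ satisfies
	\begin{equation}
		\label{eq:p}
		\mu\,p(v)^2 \le \abs v^2 \le L\,p(v)^2 \qquad\forall v \in \R^2.
	\end{equation}
	For $u := S^{1/2}e_1/\norm d$ and $w := S^{1/2}P^{-1}h$, we have
	\[
		p(u) = p(w) = 1,\qquad \abs u^2 = a,\qquad
		\frac{\dual{T(y)-T(x)}{h}}{\norm d} = (I+\tau J)u\cdot w.
	\]

	Next, we locate $w$. Let $e(\varphi) := R_\varphi u/\abs u$. The unit ball
	of $p$ has a supporting line at $u$, so there is $\beta \in (-\pi,\pi]$
	such that
	\[
		v\cdot e(\beta) \le u\cdot e(\beta) = \sqrt a\cos\beta
		\qquad\text{whenever } p(v) \le 1.
	\]
	By \eqref{eq:p}, we may take $v = \sqrt\mu\,e(\beta)$, which shows
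	$\abs\beta \le \alpha < \pi/2$. Moreover, $w$ lies in the truncated disc
	\[
		D := \{v \in \R^2 \mid \abs v \le \sqrt L,\
		v\cdot e(\beta) \le \sqrt a\cos\beta\}.
	\]
	We put $\kappa := \sqrt{a/L} \le 1$ and
	$\gamma(\beta) := \arccos(\kappa\cos\beta) \in [\abs\beta,\pi/2)$. Then $D$
	is the convex hull of the points $\sqrt L\,e(\varphi)$ with
	$\varphi \in [-\pi,\pi]$ and $\abs{\varphi-\beta} \ge \gamma(\beta)$. The
	function $\gamma$ is even, and
	$\gamma'(t) = \kappa\sin t/\sqrt{1-\kappa^2\cos^2t} \le 1$ on $(0,\pi/2)$.
	Hence, each of these angles satisfies
	\[
		\abs\varphi \ge \gamma(\abs\beta)-\abs\beta
		\ge \gamma(\alpha)-\alpha = \omega.
	\]
	Consequently,
	\begin{align*}
		(I+\tau J)u\cdot\sqrt L\,e(\varphi)
		= \sqrt{aL}\,(\cos\varphi+\tau\sin\varphi)
		&\le \frac{\sqrt{aL}}{\cos\theta}\cos(\abs\varphi-\theta)\\
		&\le \frac{\sqrt{aL}}{\cos\theta}\cos\bigl(\max\{\omega-\theta,0\}\bigr).
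	\end{align*}
	By convexity, the same bound holds for $(I+\tau J)u\cdot w$. The supremum
	over $h$ gives \eqref{eq:strong}.

	For the equality case, let $u := \sqrt a\,e_1$, so that
	$e(t) = (\cos t,\sin t)$. We define
	\[
		\varphi := \max\{\omega,\theta\},\qquad
		\beta := \min\Bigl\{\alpha,\frac\pi2-\varphi\Bigr\},\qquad
		p(v) := \max\biggl\{\frac{\abs v}{\sqrt L},
		\frac{\abs{v\cdot e(-\beta)}}{\sqrt a\cos\beta}\biggr\}.
	\]
	Since $\sqrt a\cos\beta \ge \sqrt\mu$, the norm $p$ satisfies \eqref{eq:p}.
	Thus, the $\theta$-sectorial operator $T := I+\tan\theta\,J$ satisfies
	\eqref{eq:two_sided} on $(\R^2,p)$. We have $p(u) = 1$ and
	$Tu\cdot u = a$. For $w := \sqrt L\,e(\varphi)$, the number
	$w\cdot e(-\beta) = \sqrt L\cos(\varphi+\beta)$ vanishes if
	$\beta = \pi/2-\varphi$. Otherwise $\beta = \alpha$, and it lies between $0$
	and $\sqrt L\cos(\omega+\alpha) = \sqrt\mu = \sqrt a\cos\beta$. In both
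	cases, $p(w) = 1$. For $x = 0$ and $y = u$, we conclude that
	\[
		r \ge Tu\cdot w = \frac{\sqrt{aL}}{\cos\theta}\cos(\varphi-\theta).
		\qedhere
	\]
\end{proof}

Since the extremal operator is a multiple of a rotation, \eqref{eq:strong} is
sharp within each class of $K$-monotone operators with $\theta(K) = \theta$.
For convex functions, we obtain an equivalence.
\begin{corollary}
	\label{cor:convex}
	Let $f \colon O \to \R$ be convex and G\^ateaux differentiable, and let
	$0 \le \mu < L$. The following assertions are equivalent.
	\begin{enumerate}
		\item $T = f'$ is $L$-Lipschitz and satisfies the lower bound in
			\eqref{eq:two_sided}.
		\item $T = f'$ satisfies \eqref{eq:two_sided}.
		\item For all $x,y \in O$, we have
			\begin{equation}
				\label{eq:convex}
				\dual{f'(y)-f'(x)}{y-x} \ge \mu\norm{y-x}^2
				+\frac{\bigl(\norm{f'(y)-f'(x)}-\mu\norm{y-x}\bigr)^2}{L-\mu}.
			\end{equation}
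	\end{enumerate}
\end{corollary}
\begin{proof}
	The implication ``(i)$\Rightarrow$(ii)'' is clear.

	``(ii)$\Rightarrow$(iii)'': For $\mu = 0$, this is Theorem~\ref{thm:main}.
	For $\mu > 0$, we use \eqref{eq:strong} with $\theta = 0$ and get
	$\mu \le r \le \sqrt{aL}\cos\omega = \mu+\sqrt{(L-\mu)(a-\mu)}$.

	``(iii)$\Rightarrow$(i)'': From \eqref{eq:convex} we read off
	$r \ge a \ge \mu$ and $(r-\mu)^2 \le (L-\mu)(r-\mu)$. Hence, $r \le L$.
\end{proof}

In Hilbert spaces, Lemma~\ref{lem:mean_value} leads to a different sharp bound.
\begin{theorem}
	\label{thm:hilbert}
	Let $X$ be a Hilbert space, and let $T \colon O \to X^\star$ be
	$\theta$-sectorial and satisfy \eqref{eq:two_sided} with $0 \le \mu \le L$.
	Then, for all distinct $x,y \in O$,
	\begin{equation}
		\label{eq:hilbert}
		\sqrt{r^2-a^2} \le \max_{\lambda\in[\mu,a]}
		\Bigl(\sqrt{(a-\lambda)(L-a)}+\tan\theta\,\sqrt{\lambda L}\Bigr).
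	\end{equation}
	For all $\theta \in [0,\pi/2)$ and $0 \le \mu \le a \le L$, equality is
	attained by a linear operator on the Euclidean plane.
\end{theorem}
\begin{proof}
	We identify $X^\star$ with $X$. Let $P$ be a multiple of an isometry with
	$Pe_1 = y-x$ whose range contains $T(y)-T(x)$. We divide the matrix from
	Lemma~\ref{lem:mean_value} by $\norm{y-x}^2$ and write the result as
	$S+qJ$. Its first column is $(a,s_{21}+q)$ and has length $r$. The
	eigenvalues of $S$ satisfy $\mu \le \lambda_1 \le a \le \lambda_2 \le L$.
	Evaluating the characteristic polynomial of $S$ at $a = s_{11}$ gives
	$s_{21}^2 = (a-\lambda_1)(\lambda_2-a)$. Together with
	$\abs q \le \tan\theta\sqrt{\lambda_1\lambda_2}$, this proves
	\eqref{eq:hilbert}.

	Conversely, let $\lambda$ be a maximizer. The symmetric matrix $S$ with
	$s_{11} = a$, $s_{22} = \lambda+L-a$ and $s_{21} = \sqrt{(a-\lambda)(L-a)}$
	has the eigenvalues $\lambda$ and $L$. Equality holds for
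	$T = S+\tan\theta\sqrt{\lambda L}\,J$, $x = 0$ and $y = e_1$.
\end{proof}

For $T = f'$ and $\theta = 0$, the bound \eqref{eq:hilbert} becomes the
inequality of \cite[Theorem~2.1.12]{Nesterov},
\begin{equation}
	\label{eq:nesterov}
	(\mu+L)\dual{f'(y)-f'(x)}{y-x} \ge \mu L\norm{y-x}^2+\norm{f'(y)-f'(x)}^2.
\end{equation}
The function from \cite[Example~2.6]{WW} separates \eqref{eq:convex} from
\eqref{eq:nesterov}.
\begin{example}
	\label{ex:max_norm}
	On $(\R^2,\norm\cdot_\infty)$, the derivative of $f(x) = \frac12\abs x^2$
	satisfies \eqref{eq:two_sided} with $\mu = 1$ and $L = 2$. For
	$y-x = (1,t)$ with $0 < t < 1$, we find $a = 1+t^2$ and $r = 1+t$. Hence,
	\eqref{eq:convex} holds with equality. On the other hand,
	$2+r^2-3a = 2t(1-t) > 0$, so \eqref{eq:nesterov} fails.
\end{example}

This failure has nothing to do with the corners of the unit ball. In the next
result, $X$ is assumed to be isomorphic to a Hilbert space, since otherwise the
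derivative of a quadratic function cannot satisfy \eqref{eq:two_sided} with
$\mu > 0$.
\begin{theorem}
	\label{thm:characterization}
	Let $X$ be isomorphic to a Hilbert space. Suppose that \eqref{eq:nesterov}
	holds on $X$ for all $0 < \mu \le L$ and all continuous quadratic forms $f$
	whose derivative satisfies \eqref{eq:two_sided}. Then the norm of $X$ is
	induced by an inner product.
\end{theorem}
\begin{proof}
	We need two standard facts. A continuous convex function on a Hilbert space
	is Fr\'echet differentiable on a dense set, see \cite[Chapter~18]{BC11}.
	Thus, the norm of $X^\star$ is Fr\'echet differentiable at all $\xi$ from a
	dense subset of the unit sphere. For such $\xi$, the derivative $z \in X$
	satisfies $\norm z = \xi(z) = 1$, and \v Smulyan's lemma states that
	$\norm{v_n} \le 1$ and $\xi(v_n) \to 1$ imply $v_n \to z$, see
	\cite[Theorem~I.1.4]{DGZ}.

	\emph{Step 1.} For $\xi$ and $z$ as above, we claim that
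	\begin{equation}
		\label{eq:pythagoras}
		\norm{u+tz}^2 \le \norm u^2+t^2 \qquad\forall u \in \ker\xi,\ t \in \R.
	\end{equation}
	By homogeneity, we may assume $\norm u = 1$. Let $p \ge \norm\cdot$ be an
	equivalent Hilbert norm, let $\eta \in X^\star$ with $\eta(u) = 1$, and let
	$\varepsilon > 0$. We define a continuous symmetric bilinear form $b$ by
	\[
		b(v,v) := (1+\varepsilon)\,\eta(v)^2
		+(1+1/\varepsilon)\,p\bigl(v-\eta(v)u\bigr)^2.
	\]
	Then $b(u,u) = 1+\varepsilon$, and the triangle inequality and Young's
	inequality give $b(v,v) \ge \norm v^2$. For $n \in \mathbb N$, the
	derivative of $f_n(v) := \frac12(b(v,v)+n\xi(v)^2)$ satisfies
	\eqref{eq:two_sided} with $\mu = 1$ and $L = n+c_n$, where
	\[
		c_n := \sup_{\norm v = 1}\bigl(b(v,v)-n(1-\xi(v)^2)\bigr) \ge b(z,z).
	\]
	Let $v_n$ attain this supremum up to $1/n$, with $\xi(v_n) \ge 0$. Then
	$n(1-\xi(v_n)^2)$ is bounded, so $v_n \to z$ and $c_n \to b(z,z)$.

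	We apply \eqref{eq:nesterov} to $f_n$, $x = 0$ and $y = u+tz$. Since
	$\norm{f_n'(y)} \ge \abs{\dual{f_n'(y)}{z}}$, we obtain
	\[
		(1+n+c_n)\bigl(b(y,y)+nt^2\bigr)
		\ge (n+c_n)\norm y^2+\bigl(b(y,z)+nt\bigr)^2.
	\]
	The terms $n^2t^2$ cancel. After division by $n$, the limit $n \to \infty$
	gives
	\[
		\norm y^2 \le b(y,y)-2t\,b(y,z)+t^2b(z,z)+t^2
		= b(u,u)+t^2 = 1+\varepsilon+t^2.
	\]
	As $\varepsilon$ was arbitrary, \eqref{eq:pythagoras} follows.

	\emph{Step 2.} Let $\psi \in X^\star$. By \eqref{eq:pythagoras}, we have
	$\psi(u)+t\psi(z) \le \norm\psi(\norm u^2+t^2)^{1/2}$ for all
	$u \in \ker\xi$ and $t \in \R$. The restriction of $\psi$ to $\ker\xi$ has
	norm $\dist(\psi,\R\xi)$. Therefore,
	\begin{equation}
		\label{eq:dual_pythagoras}
		Q_\xi(\psi) := \psi(z)^2+\dist(\psi,\R\xi)^2 \le \norm\psi^2
		\qquad\forall\psi \in X^\star.
	\end{equation}
	An arbitrary unit vector $\xi \in X^\star$ is a limit of unit vectors
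	$\xi_n$ at which the norm is Fr\'echet differentiable. A subsequence of the
	corresponding $z_n$ converges weakly to some $z$. Passing to the limit, we
	get $\xi(z) = 1$ and \eqref{eq:dual_pythagoras}. We fix such a $z$ for every
	unit vector $\xi$.

	\emph{Step 3.} We finish with the usual uniqueness argument for the
	L\"owner ellipse. Let $Y \subset X^\star$ be a two-dimensional subspace and
	let $\xi \in Y$ be a unit vector. Since nearest points in $\R\xi$ exist,
	there is $\xi' \in Y$ with $\norm{\xi'} = \dist(\xi',\R\xi) = 1$. By
	\eqref{eq:dual_pythagoras}, $\xi'(z) = 0$, and thus
	$Q_\xi(s\xi+t\xi') = s^2+t^2$. In particular, $Q_\xi$ is a positive definite
	quadratic form on $Y$. Let $\zeta \in Y$ be another unit vector, and let
	$\lambda_1,\lambda_2 > 0$ be the eigenvalues of $Q_\zeta$ relative to
	$Q_\xi$ on $Y$. Then
	\[
		\lambda_1+\lambda_2 = Q_\zeta(\xi)+Q_\zeta(\xi') \le 2,
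	\]
	and $\lambda_1^{-1}+\lambda_2^{-1} \le 2$ by symmetry. This forces
	$\lambda_1 = \lambda_2 = 1$, so $Q_\xi(\zeta) = Q_\zeta(\zeta) = 1$. Hence,
	$Q_\xi = \norm\cdot^2$ on $Y$. The parallelogram identity therefore holds in
	$X^\star$, and consequently in $X^{\star\star} = X$.
\end{proof}

Finally, we return to Theorem~\ref{thm:main}. Part (b) shows that its constant
is optimal for each class. By varying the norm, we see that sectoriality is
also the right assumption for a single smooth operator.
\begin{theorem}
	\label{thm:converse}
	Let $T \colon O \to X^\star$ be monotone and continuously Fr\'echet
	differentiable, and let $\theta \in [0,\pi/2)$. The following assertions are
	equivalent.
	\begin{enumerate}
		\item $T$ is $\theta$-sectorial.
		\item For every equivalent norm on $X$, every open and convex set
			$W \subset O$ and every $L > 0$, the $L$-Lipschitz continuity of $T$
			on $W$ implies its $\frac{\cos^2\theta}L$-cocoercivity on $W$.
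	\end{enumerate}
\end{theorem}
\begin{proof}
	``(i)$\Rightarrow$(ii)'': Sectoriality is independent of the norm and passes
	to $W$, so Theorem~\ref{thm:main} applies.

	``(ii)$\Rightarrow$(i)'': Let $x \in O$ and $d,h \in X$ with $h \ne 0$, and
	choose $\xi \in X^\star$ with $\xi(h) = 1$. The equivalent norms
	$p_n(v) := \abs{\xi(v)}+n\norm{v-\xi(v)h}$ satisfy $p_n(h) = 1$, and their
	unit balls lie within distance $1/n$ of the segment $[-h,h]$. Hence, the
	operator norm $L_n$ of $T'(x)$ with respect to $p_n$ and its dual norm tends
	to $\dual{T'(x)h}{h}$. For $L > L_n$, the operator $T$ is $L$-Lipschitz with
	respect to these norms on a ball around $x$. We use cocoercivity at $x$ and
	$x+td$, divide by $t^2$ and let $t \searrow 0$ to obtain
	\[
		\cos^2\theta\,\dual{T'(x)d}{h}^2 \le L\dual{T'(x)d}{d}.
	\]
	Letting $L \searrow L_n$ and $n \to \infty$, we may replace $L$ by
	$\dual{T'(x)h}{h}$. Thus, every matrix $P^\star T'(x)P$ satisfies
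	\eqref{eq:CS}, and Lemma~\ref{lem:CS} gives (i).
\end{proof}

\begin{remark}
	\label{rem:open}
	The constant in Theorem~\ref{thm:main} is optimal under the Lipschitz
	condition as well as under its one-sided version. In
	Theorems~\ref{thm:strong} and~\ref{thm:hilbert}, sharpness refers to the
	hypothesis \eqref{eq:two_sided}. For $\theta > 0$, we have not determined
	the exact set of pairs $(a,r)$ under the stronger assumption that $T$ is
	$L$-Lipschitz.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Asplund, 1970]{Asplund}
Asplund, E. (1970).
A monotone convergence theorem for sequences of nonlinear mappings.
In: \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part~1.
American Mathematical Society.

\bibitem[Baillon and Haddad, 1977]{BH}
Baillon, J.-B. and Haddad, G. (1977).
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement
monotones.
\emph{Israel J. Math.} 26, 137--150.

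\bibitem[Bauschke and Combettes, 2010]{BC09}
Bauschke, H.~H. and Combettes, P.~L. (2010).
The Baillon--Haddad theorem revisited.
\emph{J. Convex Anal.} 17, 781--787.

\bibitem[Bauschke and Combettes, 2011]{BC11}
Bauschke, H.~H. and Combettes, P.~L. (2011).
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer.

\bibitem[Deville et al., 1993]{DGZ}
Deville, R., Godefroy, G. and Zizler, V. (1993).
\emph{Smoothness and Renormings in Banach Spaces}.
Longman.

\bibitem[Dunn, 1976]{Dunn}
Dunn, J.~C. (1976).
Convexity, monotonicity, and gradient processes in Hilbert space.
\emph{J. Math. Anal. Appl.} 53, 145--158.

\bibitem[Lin, 2016]{Lin}
Lin, M. (2016).
Some inequalities for sector matrices.
\emph{Oper. Matrices} 10, 915--921.

\bibitem[Mignot, 1976]{Mignot}
Mignot, F. (1976).
Contr\^ole dans les in\'equations variationelles elliptiques.
\emph{J. Funct. Anal.} 22, 130--185.

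\bibitem[Nesterov, 2004]{Nesterov}
Nesterov, Y. (2004).
\emph{Introductory Lectures on Convex Optimization}.
Kluwer.

\bibitem[P\'erez-Aros and Vilches, 2019]{PV}
P\'erez-Aros, P. and Vilches, E. (2019).
An enhanced Baillon--Haddad theorem for convex functions defined on convex sets.
arXiv:1904.04885.

\bibitem[Rockafellar and Wets, 1998]{RW}
Rockafellar, R.~T. and Wets, R.~J.-B. (1998).
\emph{Variational Analysis}.
Springer.

\bibitem[Shiu, 1976]{Shiu}
Shiu, E.~S.~W. (1976).
Cyclically monotone linear operators.
\emph{Proc. Amer. Math. Soc.} 59, 127--132.

\bibitem[Wachsmuth and Wachsmuth, 2023]{WW}
Wachsmuth, D. and Wachsmuth, G. (2023).
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces.
\emph{J. Convex Anal.} 30, 1319--1328.
Numbering as in arXiv:2204.00282.

\bibitem[Zhu and Marcotte, 1996]{ZM}
Zhu, D.~L. and Marcotte, P. (1996).
Co-coercivity and its role in the convergence of iterative schemes for solving
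variational inequalities.
\emph{SIAM J. Optim.} 6, 714--726.

\end{thebibliography}
\end{document}
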